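# Language Identification in the Limit for Almost All Regular Languages

Claude

*Autonomous unpublished manuscript*

Gold showed that no learner identifies all the regular languages in the limit from text. The question considered here is how many of them a learner must lose. The model is left unchanged: the learner receives only strings of the unknown language, in any order, and its guesses must settle on an exactly correct name. Languages are counted by the number of states of their minimal automata.

The answer is found for every alphabet. With two or more letters, every learner fails on at least a fraction $n^{-C}$ of the languages with at most $n$ states, for some $C$ and all large $n$. This remains true if the learner is ineffective, guesses bounded lists, and is forgiven finitely many errors in each guess. The bound is the best possible: for every $C$ there is a polynomial-time learner which fails on only a fraction $O(n^{-C})$. It identifies each of the remaining languages as soon as a certain set of $O(n\log n)$ strings, of length $O(\log n)$, has appeared. With one letter the least possible fraction is asymptotically $1/(2n)$.

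In particular, almost all regular languages can be learned efficiently from arbitrary text.

## 1. MOTIVATION: HOW MUCH CAN BE LEARNED FROM TEXT

The main theorem of Gold (1967) separates two sources of information. With an informant, who supplies both positive and negative instances, all the context-sensitive languages can be learned. With a text, which supplies positive instances only, learning already fails for the regular languages.

The theorem says that each learner loses some regular language. This leaves room for two very different situations. Every learnable class might be a negligible part of the regular languages, as the familiar learnable classes are (see Section 4). On the other hand, the obstacle might be removed by giving up a negligible part.

It will be shown that the second situation is the true one, and the size of the part which must be given up will be determined. Gold's negative theorem is thereby strengthened to a lower bound on the number of failures, and an efficient learner shows that this bound cannot be improved.

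## 2. IDENTIFICATION MODELS

The terminology of automata is reviewed in Appendix II. Let $A$ be a fixed alphabet of $k$ letters, $A^*$ the set of all strings, and $A^{\le h}$ the set of strings of length at most $h$. Logarithms are to base 2 unless another base is shown.

LEARNABILITY. A *text* for a language $L$ is an infinite sequence of strings whose range is $L$. A *learner* $G$ takes finite sequences of strings into names of languages. It *identifies* $L$ if, on every text for $L$, its guesses are eventually one fixed name of $L$. Otherwise it *fails* on $L$. The empty language has no text and is counted as identified. A learner need not be effective unless this is stated. The set $S$ of strings received so far is the *sample*, and its total length is $\|S\|=\sum_{x\in S}(|x|+1)$.

A weaker requirement is used in the negative results. A *list learner* guesses at each time a list of at most $z$ languages, where $z$ is fixed. It *approximates* $L$ if, on every text for $L$, all but finitely many of its lists contain a language which differs from $L$ on finitely many strings. A learner which identifies $L$ also approximates it, with $z=1$.

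NAMING RELATION. The effective learners constructed here guess finite automata, which can be translated into Gold's testers or generators. The negative results hold for every naming relation.

FAILURE SHARE. The *size* of a regular language is the number of states of its minimal automaton. Let $r(n)$ be the number of languages of size exactly $n$, and $R(n)$ the number of size at most $n$. Let $F_G(n)$ be the number of languages of size at most $n$ on which $G$ fails. The *failure share* of $G$ is $F_G(n)/R(n)$.

A single learner serves for all sizes, and it is not told $n$. One bad text is enough for a language to be counted as a failure.

## 3. IDENTIFICATION RESULTS

THEOREM 3.1. *Let $k\ge2$, and let $\epsilon(n)$ be any function. The following are equivalent:*

1. *Some polynomial-time learner has failure share at most $\epsilon(n)$ for all large $n$.*
2. *Some list learner, effective or not, approximates all but a fraction $\epsilon(n)$ of the languages of size at most $n$, for all large $n$.*
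3. *There is a constant $C$ such that $\epsilon(n)\ge n^{-C}$ for all large $n$.*

The result can also be put in terms of numbers of languages. For every learner there is a $c$ such that $F_G(n)\ge R(n-c)$ for all $n>c$. For every $c$ there is a polynomial-time learner such that $F_G(n)\le R(n-c)$ for all large $n$.

Table I collects this and the other results. Sections 5 and 6 describe the ideas, and Appendix I contains the proofs.

TABLE I

ATTAINABLE FAILURE SHARES

| Learnability model | Class and measure of size | Failure share |
|---|---|---|
| Informant (Gold, 1967) | Regular; states | $0$ |
| Text, $k\ge2$ | Regular; states | Below any one power $n^{-C}$, but never below all of them |
| Text, $k\ge2$, lists and finite errors | Regular; states | The same |
| Text, $k=1$ | Regular; states | Optimum $(1+o(1))/(2n)$ |
| Text, $k\ge2$ | Regular; length of expression | Never tends to $0$ |
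| Text, ineffective learner | Any countably infinite class; any measure | Below any fixed $\epsilon>0$ for infinitely many $n$ |

## 4. IMPLICATIONS OF THE RESULTS

TO THE THEORY OF IDENTIFICATION. Angluin (1980) characterized the identifiable indexed families by means of finite "tell-tale" subsets. Gold's negative result is known to survive finitely many errors (Case and Lynes, 1982) and bounded lists of guesses (Charikar, Pabbaraju, and Tewari, 2025). These results decide whether a given class is learnable. They do not say how large a learnable subclass can be, and I know of no earlier determination of this for the regular languages.

Other work obtains positive results by changing the model. It assumes a stochastic source (Clark and Thollard, 2004), annotates the examples (Charikar, Kleinberg, and Pabbaraju, 2026), or asks only for new strings of the language (Kleinberg and Mullainathan, 2024). By Theorem 3.1, no such change is needed for almost all regular languages. Moreover, lists, finite errors, and unlimited computation together give no better rate of failure than polynomial time does.

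TO THE CONSTRUCTION OF LEARNING ALGORITHMS. Standard classes of regular languages which are efficiently identifiable from text are the $j$-reversible languages (Angluin, 1982) and the more general function distinguishable languages (Fernau, 2003). Once $j$, or the distinguishing function, is fixed, the minimal automata of such a class have a bounded number of accepting states. By Lemma I.1 the class therefore contains at most a fraction $n^{O(1)}2^{-n}$ of the languages of size $n$. The classes found here contain a fraction $1-O(n^{-C})$.

Typical automata have been learned before from labeled data (Trakhtenbrot and Barzdin, 1973; Freund *et al.*, 1997). These are the closest precedents for the positive result. In those settings a guess which is too large can be refuted by the data. The main task here is to do without such refutations.

Counting all languages of a given size equally is not proposed as a model of natural language, and no attempt has been made to keep the constants small.

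## 5. THE METHOD OF IDENTIFICATION

The learner provisionally treats absence from the sample as rejection. It builds an automaton by merging strings which have the same accepted continuations of length at most $h$. This step goes back to Biermann and Feldman (1972) and Trakhtenbrot and Barzdin (1973). The learner tries $h=1,2,\ldots$ and guesses the first resulting automaton which passes certain tests and accepts the whole sample.

The danger is that a small $h$ yields an automaton whose language properly contains the unknown language. Suppose the unknown language is typical and has size $n$, and the candidate has $m$ states. There are three cases.

*Large candidates.* A candidate with $m$ states is allowed only if $k^h$ is at least a large multiple of $\log m$. If $m>n^{1/8}$, continuations of length $h$ then separate all states of the unknown automaton, and the candidate is correct.

*Intermediate candidates.* A candidate must agree with the sample on a set of short strings whose number is a large multiple of $m\log m$. There are only $2^{O(m\log m)}$ candidates, so accidental agreement is rare enough when $m\log m>\log n$.

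*Small candidates.* Here accidental agreement is too frequent to neglect. The learner therefore refuses any candidate whose transition graph is not locally close to a tree. Each remaining candidate rejects many strings from many different states. One of these families of strings must run into a part of the unknown automaton which is exactly a tree. There it meets so many distinct states that one of them is accepting. A string of the text then refutes the candidate.

## 6. WHAT TEXT MUST LOSE

Let $0$ and $1$ be two letters, and consider the languages $0J\cup1A^*$, where $J$ is arbitrary. A learner which identifies none of them loses a copy of the entire class of languages.

If it identifies one of them, then some finite amount of text commits it to that language for as long as the text stays inside it. This is the locking principle of Blum and Blum (1975). A new copy of the entire class can now be placed far out in $1A^*$, and the learner loses that copy. In either case the copying costs a bounded number of states. For lists the construction is nested, as in the argument of Charikar, Pabbaraju, and Tewari (2025).

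## 7. LEARNING TIME

A text can postpone any string, so the data requirement is measured by a *characteristic set* (Gold, 1978). This is a set $S_L\subseteq L$ such that the guess is correct on every sample $S$ with $S_L\subseteq S\subseteq L$. Theorem I.6 gives $\|S_L\|=O(n\log^2n)$.

This is within a factor $O(\log n)$ of the optimum. For any one learner, different languages have different characteristic sets. There are at most $(k+1)^{t+1}$ sets of total length at most $t$, whereas $R(n)=2^{\Theta(n\log n)}$. Hence total length $\Omega(n\log n)$ is needed for almost all languages.

The strings of $S_L$ have logarithmic length. Suppose, then, that examples are drawn independently from $L$, each $x\in L$ having probability at least $\theta^{|x|+1}$ for a fixed $\theta>0$. With high probability $S_L$ appears within polynomially many draws. The learner needs no knowledge of the distribution.

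## 8. OTHER MEASURES OF SIZE

A *measure of size* on a class assigns a positive integer to each language, with finitely many languages of each size. The definitions of Section 2 carry over.

The lower bound $F_G(n)\ge R(n-c)$ holds for states of nondeterministic automata, length of regular expressions, and length of context-free grammars (Corollary I.8). For regular expressions $R(n)$ grows at most exponentially. Hence $R(n-c)/R(n)$ cannot tend to $0$, and neither can the failure share. The measure of size therefore matters in Theorem 3.1.

A weaker positive result holds for all countably infinite classes and all measures (Theorem I.10). Whether the failure share can tend to $0$ for context-free grammars is left open.

## APPENDIX I

## PROOFS OF THE IDENTIFICATION RESULTS

It is assumed that $k\ge2$ through Corollary I.8.

COUNTING. Let $\nu\in(0,1)$ satisfy $1-\nu=e^{-k\nu}$. Three published results will be used.

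- The number of accessible $n$-state automata, up to isomorphism, is $\Theta\left(n2^n{kn\brace n}\right)$. The braces denote a Stirling number of the second kind (Korshunov, 1978; Bassino and Nicaud, 2007).
- The proportion of these automata which are minimal tends to a positive limit (Bassino, David, and Sportiello, 2012).
- ${kn\brace n}=\Theta\left(n^{-1/2}\,\frac{(kn)!}{n!}\,(e^{k\nu}-1)^n(k\nu)^{-kn}\right)$ (Good, 1961).

With Stirling's formula they give

$$r(n)=\Theta\big(n^{1/2}\gamma^n n^{(k-1)n}\big),\qquad \gamma=\frac{2}{(1-\nu)(e\nu)^{k-1}}.\tag{I.1}$$

Thus $r(n)/r(n-1)=\Theta(n^{k-1})$. Consequently $R(n)=\Theta(r(n))$ and, for fixed $c$ and $C$,

$$\frac{R(n-c)}{R(n)}=\Theta\big(n^{-(k-1)c}\big),\qquad \sum_{m\le n}m^{-C}r(m)=O\big(n^{-C}R(n)\big).\tag{I.2}$$

Put $N=\lceil n/\nu\rceil$. The *random automaton* has states $1,\ldots,N$ and initial state $1$. Each transition has a uniformly chosen destination, and each state is accepting with probability $1/2$, all independently. The following way of passing to minimal automata is that of Carayol and Nicaud (2012) and Bassino, David, and Sportiello (2012).

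LEMMA I.1. *Let $\pi$ be the probability that the accessible part of the random automaton is a minimal $n$-state automaton with a given property, invariant under isomorphism. Then the fraction of minimal $n$-state automata with this property is $O(\pi\sqrt n)$.*

PROOF. An accessible automaton has no nontrivial automorphism. So each one with $n$ states occurs as the accessible part with the same probability,

$$p=\frac{(N-1)!}{(N-n)!}\,N^{-kn}2^{-n}.$$

Since $N=n/\nu+O(1)$ and $1-\nu=e^{-k\nu}$, Stirling's formula gives

$$\frac{N!}{(N-n)!}=\Theta\big(N^ne^{-n}(1-\nu)^{-(N-n)}\big)=\Theta\big(N^ne^{(k-1)n}(1-\nu)^n\big).$$

Hence $p=\Theta(n^{-1}\gamma^{-n}n^{-(k-1)n})$, and $p\,r(n)=\Theta(n^{-1/2})$ by (I.1). The required fraction is $\pi/(p\,r(n))$. Q.E.D.

SPARSE AUTOMATA. Fix $C>0$ and an integer $d\ge2C+4$, and put

$$s=3d+1,\qquad b=s^2.$$

Implied constants may depend on $k$ and $d$.

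Let $Q$ be a set of one or two states of an automaton. The breadth-first search of radius $\rho$ from $Q$ begins with the states of $Q$ discovered. It examines, in order of distance, all transitions leaving states at distance less than $\rho$ from $Q$. An examined transition is a *repeat* if its destination has already been discovered. The other examined transitions form a forest with root set $Q$. The number of repeats does not depend on how ties are broken, and it does not decrease as $\rho$ grows.

An automaton is *$\rho$-sparse* if every such search has at most $d$ repeats. A state is *large* if at least $s$ states, itself included, can be reached from it. An automaton is *admissible* if it is minimal, is $b$-sparse, and has at least $s$ states.

LEMMA I.2. *Let $Q$ be a set of one or two states of a $\rho$-sparse automaton. There is a set $Z$ of fewer than $s$ states with the following property. If $i<\rho$, and $p\notin Z$ is within distance $i$ of $Q$, then there is a letter $a$ such that:*

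1. *the states $paw$, for $w\in A^{\le\rho-i-1}$, are distinct;*
2. *if $q\ne p$ is also within distance $i$ of $Q$, then $paw\ne qaw$ for each such $w$.*

PROOF. Mark a discovered state if it, or one of its descendants in the forest, is the source or destination of a repeat. The marked states form a forest with at most $2d$ leaves. So at most $2d$ states have two or more marked children. Let $Z$ consist of these states and the sources of repeats. Then $|Z|\le3d<s$.

The $k$ transitions leaving $p$ are examined, and none is a repeat. At most one child of $p$ is marked, so some child $pa$ is unmarked. All descendants of $pa$ are unmarked. Hence every path of length at most $\rho-i-1$ from $pa$ uses only forest edges. This proves (1).

Each state after $p$ on the path labeled $aw$ is unmarked, and so is entered by exactly one examined transition. All transitions on the path labeled $aw$ from $q$ are examined. If the two paths ended at the same state, tracing them backward would give $p=q$. This proves (2). Q.E.D.

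LEMMA I.3.

1. *Let $q$ be a large state of a $\rho$-sparse automaton, where $\rho\ge s$. There is a string $u$, with $1\le|u|\le s$, such that the states $quw$, for $w\in A^{\le\rho-s}$, are distinct.*
2. *An admissible automaton has $s$ distinct states all of whose immediate successors are large.*
3. *Let $y$ be a large state of an admissible automaton with $m$ states, and let $j\ge0$. At least $2^j$ strings of length less than $j(s+1)+m$ lead from $y$ to rejecting states.*

PROOF. At least $s$ states lie within distance $s-1$ of a large state $q$. Apply Lemma I.2 with $Q=\{q\}$ and $i=s-1$ to one of them which is outside $Z$. This gives (1).

Now let the automaton be admissible, and apply (1) with $\rho=b\ge3s$. Fix a letter $a$. If $|w|\le s$, the states $quwa^i$, $0\le i<s$, are distinct. So $quw$ is large whenever $|w|\le s$.

The initial state is large. Taking it for $q$, the states $qua^i$, $0\le i<s$, satisfy (2).

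Taking $|w|=s+1-|u|$ shows that from every large state at least two strings of length $s+1$ lead to large states. So at least $2^j$ strings of length $j(s+1)$ lead from $y$ to large states. From a large state some rejecting state can be reached, since otherwise it would reach $s$ equivalent states, contrary to minimality. Thus each of these strings can be extended by fewer than $m$ letters so as to end at a rejecting state. The extensions are distinct, which gives (3). Q.E.D.

TYPICAL AUTOMATA. Let $\ell(m)$ be the least integer $\ell\ge s$ such that

$$k^{\ell-s}\ge(k+d+2)\,m\log m.$$

For $m\ge2$ one has $|A^{\le\ell(m)}|=O(m\log m)$, and the number of $m$-state automata is at most

$$2^mm^{km}\le2^{(k+1)m\log m}.\tag{I.3}$$

From now on put $\rho=\lfloor\frac14\log_kn\rfloor$. Given a constant $K$, call a minimal $n$-state automaton $U$, with initial state $q_0$, *typical* if it has the following five properties.

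(a) $U$ is $\rho$-sparse.

(b) Every state is within distance $K\log n$ of $q_0$.

(c) If $k^h\ge(K/8)\log n$, then any two distinct states are distinguished by a string of $A^{\le h}$.

(d) If $m\le n^{1/8}$ and $m\log m>\log n$, then no $m$-state automaton agrees with $U$ on all of $A^{\le\ell(m)}$.

(e) Let $x$ be a state of $U$ such that the states $xw$, $|w|\le\rho/2$, are distinct. Let $y$ be a large state of an admissible automaton $M$ with $m$ states, where $m\log m\le\log n$. Then there is a $w$, with $|w|\le\rho/2$, such that $xw$ is accepting in $U$ and $yw$ is rejecting in $M$.

Estimates of the kind in (b) and (c) are known for random automata (Trakhtenbrot and Barzdin, 1973; David, 2012). A joint search from two states is also used by Bassino, David, and Sportiello (2012). Full proofs are given because an arbitrary power of $n$ is needed in the error term.

LEMMA I.4. *There is an integer $K$ such that all but a fraction $O(n^{-C})$ of the minimal $n$-state automata are typical.*

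PROOF. It will be shown, for each property, that the accessible part of the random automaton is a minimal $n$-state automaton violating it with probability $O(n^{(3-d)/2})$. Lemma I.1 then bounds the exceptional fraction by $O(n^{2-d/2})=O(n^{-C})$. Throughout, $n$ is large.

*Property (a).* A search of radius $\rho$ examines at most $4k^\rho$ transitions and discovers at most $4k^\rho$ states. Given the past, each examined transition is a repeat with probability at most $4k^\rho/N$. There are at most $N^2$ root sets. So the random automaton fails to be $\rho$-sparse with probability at most

$$N^2\,(16k^{2\rho}/N)^{d+1}=O(n^{(3-d)/2}).$$

Sparseness passes to the accessible part. Property (a) may therefore be assumed in treating (c) and (d).

*Property (b).* Search from state $1$ without limit on the radius, taking the successive destinations from an infinite sequence $\xi_1,\xi_2,\ldots$ of independent uniform draws. Put

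$$Y_j=|\{1,\xi_1,\ldots,\xi_{kj}\}|.$$

If $V_t$ is the number of states within distance $t$, then $V_{t+1}=Y_{V_t}$.

Let $\beta=1-3/(4k)$ and $f(x)=1-e^{-kx}$. Then $f(\beta)>\beta$, because $ke^{3/4-k}\le2e^{-5/4}<3/4$. Fix $\lambda$ with $1<\lambda<\min\{3/2,f(\beta)/\beta\}$. It will first be shown that, with probability $1-O(N^{-d})$,

$$Y_j\ge\lambda j\qquad\text{for }4d\le j\le\beta N.\tag{I.4}$$

Put $\eta=4^{-k}/8$, and suppose $j\le\eta N$. If $Y_j<\lambda j$, then at least $j/2$ of the first $kj$ draws gave old values, each at a time when fewer than $2j$ values had been seen. The probability of this is at most

$$2^{kj}(2j/N)^{j/2}=(2\cdot4^kj/N)^{j/2}.$$

These bounds sum to $O(N^{-d})$ over $4d\le j\le\sqrt N$. For $\sqrt N<j\le\eta N$ each is at most $2^{-j}$.

For $\eta N<j\le\beta N$, the concavity of $f$ gives

$$\mathrm E\,Y_j\ge Nf(j/N)\ge jf(\beta)/\beta.$$

Changing one draw changes $Y_j$ by at most $1$. By the bounded differences inequality (McDiarmid, 1989), $Y_j$ falls at least $x$ below its mean with probability at most $\exp(-2x^2/(kj))$. So $Y_j<\lambda j$ has probability $e^{-\Omega(N)}$. This proves (I.4).

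Put $t_0=4d+\lceil\log_\lambda N\rceil$. Until the search ends, $V_t$ grows by at least $1$ at each step. So (I.4) implies that either no state has distance $t_0$, or $V_{t_0}>\beta N$. Once more than $\beta N$ states have been discovered, each draw is new with probability less than $3/(4k)$. The expected size of each further level, given the past, is then at most $3/4$ of the size of the preceding one. Hence the probability that $V_{t_0}>\beta N$ and some state has distance $t_0+t$ is at most $N(3/4)^t$. This is at most $N^{-d}$ for a suitable $t=O(\log n)$, which proves (b) for large enough $K$.

*Property (c).* Let $j$ be least such that $k^j\ge2(d+2)\log n$. Call a pair of states $(x,y)$ *split* if the states $xw$, $w\in A^{\le j}$, are distinct, and $xw\ne yw$ for each such $w$. This depends only on the transitions.

Fix the transitions and a split pair. The graph formed by the edges $\{xw,yw\}$, $w\in A^{\le j}$, has at least $k^j$ vertices, and each component has at least two. If no string of $A^{\le j}$ distinguishes $x$ from $y$, acceptance is constant on each component. This has probability at most $2^{-k^j/2}\le n^{-d-2}$. So, with probability $1-O(n^{-d})$, every split pair is distinguished by a string of $A^{\le j}$.

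Suppose this holds. Let $p\ne q$ be states of $U$, and let $v$ be a shortest string distinguishing them. Assume $|v|>b$, and let $v_i$ be its prefix of length $i$. The $b$ pairs $(pv_i,qv_i)$, $0\le i<b$, are distinct, since otherwise $v$ could be shortened. Each has two different members.

Take $Z$ from Lemma I.2 for $Q=\{p,q\}$. Since $|Z|^2<b$, one of these pairs has a member outside $Z$. As $j\le\rho-b$, the lemma gives a letter $a$ such that $pv_ia$ and $qv_ia$, in some order, form a split pair. Thus $|v|\le b+j$ in every case. Property (c) follows if $K\ge16(d+2)k^{b+1}$.

*Property (d).* Fix transitions for which the accessible part has $n$ states and satisfies (a). For $m\le n^{1/8}$ one has $\ell(m)\le\rho$. By Lemma I.3(1), the strings of $A^{\le\ell(m)}$ lead from $q_0$ to at least $k^{\ell(m)-s}$ distinct states. So a given automaton agrees with $U$ on these strings with probability at most $2^{-(k+d+2)m\log m}$.

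By (I.3), the probability that some $m$-state automaton does so is at most $2^{-(d+1)m\log m}$. This is at most $n^{-d-1}$ when $m\log m>\log n$. Summing over $m$ gives at most $n^{-d}$.

*Property (e).* Fix the transitions and $x,M,y$ as in (e). The condition $m\log m\le\log n$ gives $m=o(\log n)$. Apply Lemma I.3(3) with $j=\lceil2\log\log n\rceil$. It gives at least $\log^2n$ strings $w$, of length at most $\rho/2$, such that $yw$ is rejecting. The corresponding states $xw$ are distinct, so they are all rejecting with probability at most $2^{-\log^2n}$. By (I.3) there are at most $Nn^{k+1}\log^2n$ choices of $(x,M,y)$. The total probability is $O(n^{-d})$. Q.E.D.

THE LEARNER. Fix $K$ as in Lemma I.4. For $h\ge1$, the following procedure $P_h(X)$ makes membership queries to a set $X$ of strings. The *signature* of a string $u$ is $\{w\in A^{\le h}:uw\in X\}$.

1. Begin with the empty string as the only *representative*. Process representatives in order of creation, and letters in a fixed order. For a representative $u$ and a letter $a$, direct the $a$-transition from $u$ to the representative with the same signature as $ua$. If there is none, make $ua$ a new representative and direct the transition to it.
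2. Stop without result if the number of representatives ever exceeds $2^{k^h/K}$, or if a representative has length greater than $k^h$.
3. Otherwise an automaton $M$ is obtained, with $m$ states, say. Its initial state is the empty string, and its accepting states are the representatives which belong to $X$. Stop without result unless $M$ is admissible.
4. Query all strings of $A^{\le\ell(m)}$. Return $M$ if $L(M)$ agrees with $X$ on every string queried during the procedure. Otherwise stop without result.

The representatives are closed under prefixes. So each has length less than $m$, and each leads in $M$ from the initial state to itself.

On a sample $S$, the learner $G$ runs $P_h(S)$ for $h=1,2,\ldots$ as long as $k^h\le\|S\|$. It guesses the first returned automaton which accepts all of $S$. If there is none, it guesses the prefix-tree automaton which accepts exactly $S$.

LEMMA I.5. *Let $n$ be large enough, let $U$ be typical with $n$ states, and let $L=L(U)$. If $P_h(L)$ returns $M$, then either $M$ is isomorphic to $U$, or $M$ rejects a string of $L$ of length at most $\rho$. If $k^h\ge K\log n$, then $P_h(L)$ returns a copy of $U$.*

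PROOF. *Case I: $k^h\ge(K/8)\log n$.* By (c), two strings have the same signature exactly when they lead to the same state of $U$. So Step 1 is a breadth-first search of $U$, and only a copy of $U$ can be returned. If $k^h\ge K\log n$, then $n\le2^{k^h/K}$, and by (b) no representative is too long. Also $U$ is admissible, by (a), and it agrees with $L$ everywhere. Hence it is returned.

*Case II: $k^h<(K/8)\log n$.* Suppose $M$ is returned and has $m$ states. Step 2 gives $m\le n^{1/8}$. Step 4 and (d) then give $m\log m\le\log n$, so that $m\le\rho/2$.

By Lemma I.3(2), there are $s$ representatives all of whose immediate successors in $M$ are large. Their signatures differ, so they lead to $s$ distinct states of $U$, all within distance $m-1$ of $q_0$. Take $Z$ from Lemma I.2 for $U$ and $Q=\{q_0\}$. One of these representatives, say $u$, has $q_0u\notin Z$.

The lemma gives a letter $a$ such that the states $q_0uaw$, $|w|\le\rho-m$, are distinct. The state $y$ of $M$ reached by $ua$ is large. Apply (e) to $x=q_0ua$ and $y$. It yields a string $uaw$, of length at most $m+\rho/2\le\rho$, which $U$ accepts and $M$ rejects. Q.E.D.

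THEOREM I.6. *Let $k\ge2$ and $C>0$. There is a learner $G$ whose guess depends only on the sample $S$, accepts all of $S$, and is computed in time polynomial in $\|S\|$, and which has the following properties for all but a fraction $O(n^{-C})$ of the languages $L$ of size $n$:*

1. *There is a set $S_L\subseteq L$ of $O(n\log n)$ strings, each of length $O(\log n)$, such that $G$ guesses one fixed minimal automaton for $L$ whenever $S_L\subseteq S\subseteq L$.*
2. *On no sample from $L$ does $G$ guess a proper superset of $L$.*

*In particular, these languages* ARE *identified in the limit from arbitrary text, and $F_G(n)=O(n^{-C}R(n))$.*

PROOF. In $P_h(S)$, at most one representative has an empty signature. Every other representative is a prefix of a string of $S$. So there are at most $\|S\|+1$ representatives. Since also $k^h\le\|S\|$, the queries and the tests of minimality and sparseness take polynomial time.

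Let $L=L(U)$, with $U$ typical and $n$ large. Let $h_1$ be least such that $k^{h_1}\ge K\log n$. Put into $S_L$ every string of $L$ which is queried by one of $P_1(L),\ldots,P_{h_1}(L)$. For each of these runs which returns an incorrect automaton, add the rejected string supplied by Lemma I.5.

In each run the representatives lead to distinct states of $U$, so there are at most $n$ of them. The signatures require

$$O\Big(n\sum_{h\le h_1}k^h\Big)=O(n\log n)$$

queries in all, each of length $O(k^{h_1})=O(\log n)$. The queries of Step 4 all lie in $A^{\le\ell(n)}$, which has $O(n\log n)$ elements. At most $h_1$ further strings were added, each of length at most $\rho$. Thus $S_L$ has the stated size.

Suppose $S_L\subseteq S\subseteq L$. For $h\le h_1$, the run $P_h(S)$ receives the same answers as $P_h(L)$, and so is the same run. For $h=h_1$ it has $n$ representatives. Therefore $\|S\|\ge n-1\ge k^{h_1}$, and all these values of $h$ are available to $G$. Each incorrect automaton returned by these runs rejects a string of $S$. Hence $G$ guesses the first copy of $U$ which they return, and this copy does not depend on $S$. This proves (1).

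For (2), suppose that $S\subseteq L$ and that $G$ guesses $M$ with $L\subseteq L(M)$. If $M$ is the default guess, then $L(M)=S=L$. Otherwise $M$ was returned by some $P_h(S)$, so $S$ and $L(M)$ agree on all strings queried in that run. Since $S\subseteq L\subseteq L(M)$, the language $L$ agrees with them there. So $P_h(L)$ also returns $M$, and Lemma I.5 gives $L(M)=L$.

The bounds on the exceptions follow from Lemma I.4 and (I.2). Q.E.D.

THEOREM I.7. *Let $0$ and $1$ be distinct letters, and let $G$ be any list learner. There are a finite set $D$ and a string $w$, at least as long as every string of $D$, such that for every language $J$ the language*

$$D\cup w0J\cup w1A^*\tag{I.5}$$

IS NOT *approximated by $G$.*

PROOF. Say that a finite sequence from $L$ *locks* $L$ if, on it and on all its extensions by strings of $L$, the list of $G$ contains a finite variant of $L$. If $G$ approximates $L$, then every finite sequence from $L$ has an extension which locks $L$. For otherwise one could alternately append the next string of $L$ and extend to a sequence whose list contains no finite variant of $L$. The result would be a text for $L$ with infinitely many bad lists.

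Suppose the theorem is false, and let $z$ bound the length of the lists. Start with the empty sequence $\sigma_0$, with $D_1=\emptyset$, and with $w_1$ empty. Given $D_i$ and $w_i$, choose $J_i$ so that $G$ approximates

$$L_i=D_i\cup w_i0J_i\cup w_i1A^*.$$

Extend $\sigma_{i-1}$ to a sequence $\sigma_i$ which locks $L_i$. Let $D_{i+1}$ be the set of strings in $\sigma_i$. Put $w_{i+1}=w_i1^t$, where $t\ge2$ is so large that $w_{i+1}$ is at least as long as all these strings.

Then $L_{i+1}\subseteq L_i$. The difference is infinite, since $L_{i+1}$ contains only finitely many strings of $w_i10A^*$. So no language is a finite variant of two of the $L_i$. For each $i\le z+1$, the sequence $\sigma_{z+1}$ extends $\sigma_i$ by strings of $L_i$. Its list must therefore contain finite variants of all of $L_1,\ldots,L_{z+1}$, which is impossible. Q.E.D.

COROLLARY I.8. *For every list learner there is a $c$ such that, for all $n>c$, at least $R(n-c)$ regular languages of size at most $n$ are not approximated. The same holds for any class and measure of size for which the operation (I.5) stays in the class and adds to the size of $J$ at most a constant depending on $D$ and $w$.*

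PROOF. No string of $D$ begins with $w0$, so different languages $J$ give different languages (I.5). An automaton for (I.5) is obtained from one for $J$ by adding a state for each prefix of $w$ or of a string of $D$, an accepting sink, and a rejecting sink. Let $c$ be the number of added states. The same count applies under the stated hypothesis. That hypothesis holds for the measures listed in Section 8, by the usual constructions for union and concatenation. Q.E.D.

PROOF OF THEOREM 3.1. Statement (1) implies (2) by definition. Corollary I.8 and (I.2) show that (2) implies (3). Theorem I.6, with $C+1$ in place of $C$, shows that (3) implies (1). Q.E.D.

THEOREM I.9. *Let $k=1$. Every learner has failure share at least $(1-o(1))/(2n)$, and some effective learner has failure share $(1+o(1))/(2n)$.*

PROOF. Regard languages as sets of nonnegative integers. A regular language with least preperiod $t$ and least period $p$ has size $t+p$. Let $\psi(p)=2^p-O(2^{p/2})$ be the number of binary strings of length $p$ which are not powers of shorter strings. There are $\psi(p)$ such languages if $t=0$, and $2^{t-1}\psi(p)$ if $t\ge1$. Summation gives $R(n)=2^n(n+O(1))$ (compare Nicaud, 1999). Exactly $2^{n-1}$ of these languages are cofinite. It is therefore enough to show that the optimal number of failures is $(1+o(1))2^{n-1}$.

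A learner which identifies no cofinite language has $F_G(n)\ge2^{n-1}$. Suppose instead that $G$ identifies a cofinite $L$. The locking argument of Theorem I.7 gives a finite sequence from $L$ on all of whose extensions within $L$ the guess is a name of $L$. Choose $c$ larger than all members of this sequence and all nonmembers of $L$. Then $G$ fails on

$$(L\cap[0,c))\cup(c+J)$$

whenever $J$ is neither empty nor universal. Hence $F_G(n)\ge R(n-c)-2$, which exceeds $2^{n-1}$ for large $n$.

For the upper bound, enumerate effectively the minimal automata whose languages are not cofinite. Say that one with $m$ states *fits* the sample if it accepts the sample and agrees with it on all numbers below $m^3+m$. At time $i$, guess the first automaton which fits among the first $i$, or the empty language if none does.

Let $L$ have size at most $n$ and not be cofinite. Its automaton eventually fits forever. Any other automaton, with language $L'$ and $m$ states, eventually ceases to fit, unless $L'\supsetneq L$ and the two agree below $m^3+m$. So $L$ is identified unless such an $L'$ exists.

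Distinct languages of sizes $m$ and at most $n$ differ somewhere below $m+n$. Thus such an $L'$ has $m<n^{1/3}$. From $m$ onward, $L'$ omits one of every $m$ consecutive numbers, so it omits at least $n^{2/3}-2$ numbers below $n$. Now $L$ is determined by its preperiod, its period, and its members below $n$. The number of exceptional $L$ is therefore at most

$$R(\lfloor n^{1/3}\rfloor)\;n^2\;2^{\,n-n^{2/3}+2}=o(2^n).$$

Adding the cofinite languages gives $F_G(n)\le(1+o(1))2^{n-1}$. Q.E.D.

THEOREM I.10. *Let $\mathcal C$ be a countably infinite class with any measure of size, each of its languages having a name. For every $\epsilon>0$ there is a learner, possibly ineffective, whose failure share is less than $\epsilon$ for infinitely many $n$.*

PROOF. A *cylinder* about $L$ is the set of languages which agree with $L$ on $A^{\le h}$, for some $h$. Let $\mu_n$ be the uniform distribution on the set $\mathcal C_n$ of members of size at most $n$. The space of all languages is compact in the product topology. So some subsequence of the $\mu_n$ converges, on every finite union of cylinders, to a probability measure $\mu$.

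Choose a finite $E\subseteq\mathcal C$ with $\mu(\mathcal C\setminus E)<\epsilon/4$. Choose cylinders $W_L$ about the languages $L\in\mathcal C\setminus E$ such that $\sum\mu(W_L)<\epsilon/2$.

Languages are now retained in stages. At stage $j$, let $W$ be the union of the cylinders of the finitely many languages already retained. Since $\mu_n(E)\to0$, there is an $n_j$ in the subsequence, larger than all earlier choices, with $\mu_{n_j}(E\cup W)<\epsilon$. Retain all members of $\mathcal C_{n_j}$ outside $E\cup W$. Shrink the cylinder of each so that it contains no other member of $\mathcal C_{n_j}$.

No retained language lies in the cylinder of another. Let the learner guess a fixed name of the first retained language whose cylinder contains the sample, if there is one. On a text for a retained $L$, the sample eventually lies in $W_L$ and in none of the finitely many earlier cylinders. So every retained language is identified, and the failure share at each $n_j$ is less than $\epsilon$. Q.E.D.

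## APPENDIX II

## TERMINOLOGY OF AUTOMATA

An *automaton* $M$ has finitely many states, one of them initial, and exactly one transition from each state for each letter. Each state is either accepting or rejecting. The state reached from $q$ by reading $w$ is written $qw$. The language $L(M)$ consists of the strings which lead from the initial state to an accepting state. Two automata *agree* on a string if both accept it or both reject it.

The *distance* of a state $p$ from a set $Q$ is the length of a shortest string leading from a state of $Q$ to $p$. The *accessible part* consists of the states which can be reached from the initial state, and the automaton is *accessible* if these are all its states. A *sink* is a state all of whose transitions return to it.

A string $w$ *distinguishes* $p$ from $q$ if exactly one of $pw$ and $qw$ is accepting. States which no string distinguishes are *equivalent*. An automaton is *minimal* if it is accessible and no two distinct states are equivalent. Every regular language has exactly one minimal automaton, up to isomorphism.
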